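\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}

\title{On Intrinsic Dimension and the Arity of\\ Injective Piecewise Linear Janossy Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janossy pooling of arity $k$ represents a multiset by summing a function over its $k$-tuples. Reshef and Dym showed that a piecewise linear pooling cannot be injective on all multisets of $n>k$ points, although arity one suffices on compact domains where points never coincide. We study restricted domains where points may coincide, and show that the worst-case arity is governed by the intrinsic dimension of the domain. Every compact polyhedral domain of dimension $t$, such as the outputs of a ReLU decoder with $t$ bounded latent variables, admits an injective and bi-Lipschitz piecewise linear pooling with arity at most $t+3$ and $2t+1$ outputs. This holds regardless of the number of points, their ambient dimension and their multiplicities. For every $t$ we construct such a domain on which arity $t$ fails, so the bound is within an additive two of optimal. Polyhedrality cannot be dropped: a single polynomial curve can require arity $n$. We also prove the conjecture of Reshef and Dym that arity $k$ suffices on compact domains with multiplicities at most $k$.
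\end{abstract}

\section{Introduction}

Neural networks for point clouds and graphs repeatedly compress an unordered collection of vectors into a single vector. Deep sets \cite{deepsets} do this by summing a learned function over the elements. The $k$-ary Janossy pooling of \cite{murphy} lets the elements interact, by summing over ordered $k$-tuples:
\begin{equation}\label{eq:janossy}
F(\{\bx_1,\dots,\bx_n\})=\sum_{i_1,\dots,i_k\text{ distinct}} f(\bx_{i_1},\dots,\bx_{i_k}).
\end{equation}
There are about $n^k$ terms, so the arity $k$ is the main factor in the cost.

Ideally $F$ is injective, and even bi-Lipschitz with respect to the Wasserstein distance. Continuous piecewise linear (CPwL) functions $f$, which include ReLU networks, are attractive here, because on compact polyhedra their injectivity implies bi-Lipschitzness \cite{fswgnn}. However, Amir et al.\ \cite{amir} showed that CPwL deep sets are never injective on all multisets, and Reshef and Dym \cite{rd} extended this to every $k<n$. Reshef and Dym also showed that arity one is enough on compact domains without repeated points, and conjectured that arity $k$ is enough when multiplicities are at most $k$. Neither statement gives an arity below $n$ once the domain contains a single multiset whose points all coincide.

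For the other size parameter of $F$, its output dimension, there is a different way to benefit from a restricted domain. On all multisets the output dimension has to grow with $n$, and for fixed $k$ this remains true even when $f$ may depend on the function to be learned \cite{syed}. But on a domain of intrinsic dimension $t$, polynomial, analytic and sort-based embeddings need only $2t+1$ outputs \cite{dymgortler,amir}. We ask whether arity behaves in the same way.

\medskip
\noindent\textbf{Main Question:} Is the arity needed for injective CPwL Janossy pooling bounded in terms of the intrinsic dimension of the domain? If so, how does it grow?

\paragraph{Main Results}
Let $\kappa(t)$ be the smallest number such that every polyhedral domain of dimension at most $t$ admits an injective CPwL pooling of arity at most $\kappa(t)$. The theorem of \cite{rd}, applied to multisets of $t$ scalars, gives $\kappa(t)\ge t$. We know of no earlier proof that $\kappa(t)$ is finite. We show that
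\begin{equation}\label{eq:main}
t+1\le \kappa(t)\le t+3\qquad\text{for every }t\ge1 .
\end{equation}
The upper bound is the main contribution, and is attained by a bi-Lipschitz pooling with $2t+1$ outputs. Thus \eqref{eq:main} locates how far the negative result of \cite{rd} extends: for arity $k$ it persists on some polyhedral domains of dimension $k$, and on none of dimension $k-3$ or less. We also show that $\kappa(1)\ge3$, so the best bound of the form $t+C$ has $C=2$ or $C=3$. For curved domains the answer to the main question is negative, already in dimension one.

The upper bound counts only the degrees of freedom of points that can collide, one direction at a time. For example, arity $s+3$ suffices for multisets in $[0,1]^d$ with at most $s$ distinct elements, for all $n$ and $d$. The first step of the proof also settles the multiplicity conjecture of \cite{rd}.

The core of the argument is a theorem on reconstructing a multiset in an ordered vector space from its small tuples. Its closest relatives are the reconstruction of finite sets of reals from their triples up to translation \cite{rs}, whose device of reading a set from its extreme pair we use, and zonoid equivalence \cite{mss}, which compares expectations of homogeneous functions. The link between CPwL functions and ordered vector spaces is classical \cite{baker}. The new difficulty is that a multiset can have $t$ widely separated scales, and only about one point of the tuple can be spent on each.

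\paragraph{Paper Structure}
Section~\ref{sec:problem} contains the definitions. Section~\ref{sec:non} gives the lower bounds. Section~\ref{sec:yes} derives the upper bound and the multiplicity conjecture, and Section~\ref{sec:future} discusses what remains open. The reconstruction theorem is proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

Let $\M_n(\RR^d)$ be the space of multisets of $n$ vectors in $\RR^d$, with the Wasserstein metric
\[
d_W(X,Y)=\min_{\pi\in S_n}\sum_{i=1}^n\|\bx_i-\by_{\pi(i)}\|_\infty .
\]
A function is CPwL if it is continuous, and affine on each member of a finite cover of its domain by closed convex polyhedra. A \emph{CPwL pooling of arity $k\le n$} is a map \eqref{eq:janossy} with $f:(\RR^d)^k\to\RR^m$ CPwL. It is \emph{bi-Lipschitz on $D$} if $\|F(X)-F(Y)\|/d_W(X,Y)$ lies between two positive constants for all distinct $X,Y\in D$.

\begin{definition}
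A domain $D\subset\M_n(\RR^d)$ is \emph{polyhedral} if the set $\tilde D\subset(\RR^d)^n$ of all orderings of its members is a finite union of compact convex polytopes. Its dimension $\dim D$ is the largest dimension of these polytopes.
\end{definition}

For instance, the multisets produced by any CPwL map $[0,1]^t\to(\RR^d)^n$ form a polyhedral domain of dimension at most $t$. We will prove the upper bound for a finer parameter.

\begin{definition}
The \emph{collision dimension} $c(D)$ of a polyhedral domain is the largest dimension of a set
\[
\{(\bv\cdot\bx_i)_{i\in I}\;:\;\bx\in P\}\subset\RR^I .
\]
Here $\bv\in\RR^d$, $P\subset\tilde D$ is a convex polytope, and $I\subset[n]$ is such that the points $\bx_i$, $i\in I$, all coincide for at least one $\bx\in P$.
\end{definition}

Clearly $c(D)$ is at most $\dim D$, and at most the largest multiplicity occurring in $D$. Also $c(D)\le s$ if every member of $D$ has at most $s$ distinct elements. Indeed, $P$ is then covered by finitely many subspaces, one for each partition of $[n]$ into at most $s$ blocks of equal points, and by convexity it lies in one of them.

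For a function $\varphi$ of $q$ points, we write $J_\varphi(X)$ for its sum over $q$-tuples of distinct indices, and $S_\varphi(X)$ for its sum over all $q$-tuples of indices. If $q\le k\le n$, then $J_\varphi$ is a pooling of arity $k$, as one sees by adding dummy arguments. Grouping index tuples by their pattern of equalities gives
\begin{equation}\label{eq:JS}
S_\varphi=J_\varphi+\sum_\psi J_\psi ,
\end{equation}
where each $\psi$ has fewer arguments and is obtained by identifying arguments of $\varphi$. This relation can be inverted by induction on $q$. So, for fixed $n\ge k$, the CPwL poolings of arity $k$ are exactly the maps $S_f$ with $f$ a CPwL function of $k$ points.

\section{Non-injectivity on low dimensional domains}\label{sec:non}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is a union of two line segments in $\M_4(\RR)$ on which no CPwL pooling of arity at most $2$ is injective.
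\item[(b)] For $t\ge2$ and $n=3\cdot2^{t-2}$, there is a linear image of $[-1,1]^t$ in $\M_n(\RR)$ on which no CPwL pooling of arity at most $t$ is injective.
\end{enumerate}
\end{theorem}

All collisions in this section occur arbitrarily close to the origin. After subtracting $f(0)$, we may therefore assume that $f$ is positively homogeneous, and linear on each closed chamber of a finite hyperplane arrangement $\{\ell=0\}$, $\ell\in\mathcal L$, where the $\ell$ are nonzero linear forms.

Homogeneity alone gives (a). For $\theta\in[0,1]$, the multisets $\theta\{3,3,9,9\}$ and $\theta\{4,4,4,12\}$ are both mapped by $J_f$ to
\[
\theta\,\big(24f(1,1)+12f(1,3)+12f(3,1)\big).
\]
For (b) we combine widely separated scales, as in \cite{rd}, with a parity twist of the kind familiar from \cite{cfi}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $(h_1,h_2,h_3)=(-1,-1,2)$, and for $\sigma\in\{\pm1\}^{t-2}$ let $\chi(\sigma)=\prod_j\sigma_j$. The domain consists of the multisets
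\[
X(\theta,\epsilon)=\Big\{\theta_0+\sum_{j=1}^{t-2}\sigma_j\theta_j+\epsilon\chi(\sigma)h_\iota\;:\;\sigma\in\{\pm1\}^{t-2},\ \iota\in[3]\Big\},
\qquad(\theta,\epsilon)\in[-1,1]^t .
\]
A $t$-tuple of indices $(\sigma^i,\iota_i)_{i=1}^t$ gives the argument $\bp+\epsilon\bw\in\RR^t$ of $f$, where
\[
\bp=\sum_{j=0}^{t-2}\theta_j\bv_j,\qquad \bv_0=(1,\dots,1),\qquad \bv_j=(\sigma^i_j)_{i=1}^t,\qquad \bw=(\chi(\sigma^i)h_{\iota_i})_{i=1}^t .
\]
Set $\theta_j=\tau^{j+1}$, with $0<\tau<1/2$ so small that the following holds for every index tuple and every $\ell\in\mathcal L$: the sign of $\ell(\bp)$ is that of the first nonzero number among $\ell(\bv_0),\dots,\ell(\bv_{t-2})$, if there is one.

For small $\epsilon>0$ the multisets $X(\theta,\pm\epsilon)$ are different, and $f(\bp\pm\epsilon\bw)=f(\bp)+\epsilon f'(\bp;\pm\bw)$, where $f'$ is the one-sided directional derivative. The function $f'(\bp;\cdot)$ depends only on the signs of the numbers $\ell(\bp)$. To prove that $S_f$ agrees on the two multisets, we must show that
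\begin{equation}\label{eq:odd}
f'(\bp;\bw)-f'(\bp;-\bw)
\end{equation}
sums to zero over all index tuples.

Suppose first that $\bv_0,\dots,\bv_{t-2}$ are linearly independent. A form in $\mathcal L$ that vanishes at $\bp$ vanishes on their span, so at most one hyperplane of the arrangement contains $\bp$. Hence $f'(\bp;\bw)=A\bw+|\ell(\bw)|\mathbf u$ for some matrix $A$, form $\ell$ and vector $\mathbf u$. Then \eqref{eq:odd} equals $2A\bw$, which sums to zero over $\iota_1,\dots,\iota_t$ because $h_1+h_2+h_3=0$.

For each remaining tuple, let $j\ge1$ be the first index with $\bv_j\in\operatorname{span}(\bv_0,\dots,\bv_{j-1})$. Negating $\bv_j$ is an involution on these tuples. It preserves all signs of $\ell(\bp)$, since $\ell(\bv_j)$ is never the first nonzero number. It also negates every $\chi(\sigma^i)$, and thus $\bw$. The terms \eqref{eq:odd} therefore cancel in pairs.
\end{proof}

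\subsection{Curved domains}

A curve can pass through many scales using only one parameter. This allows the argument of \cite{rd} to be run along a single curve, chosen independently of $f$.

\begin{proposition}\label{prop:curve}
For every $n\ge2$ there is a polynomial curve in $\M_n(\RR)$ on which no CPwL pooling of arity $k<n$ is injective.
\end{proposition}

\begin{proof}
Let $\gamma_i=(-1)^i\binom{n-1}{i-1}$ and $x_i(\tau)=\tau^{2i}+\gamma_i\tau^{2n+1}$, for $i\in[n]$ and $\tau\in[-1,1]$. For small $\tau>0$, the vectors $\bx(\pm\tau)$ are different and both strictly decreasing, so they define different multisets.

By symmetrizing $f$, we can write $F$ as a sum over increasing index tuples. On every such subvector of $\bx(\pm\tau)$, each $\ell\in\mathcal L$ has the sign of its first nonzero coefficient. So $f$ acts on all these subvectors by the same matrix $A$, and $F(\bx(\tau))-F(\bx(-\tau))=2\tau^{2n+1}A\mathbf u$, where
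\[
u_j=\sum_{i=1}^n\gamma_i\binom{i-1}{j-1}\binom{n-i}{k-j},\qquad j\in[k].
\]
This is an $(n-1)$-st finite difference of a polynomial of degree $k-1<n-1$, so it is zero.
\end{proof}

\section{Injectivity on polyhedral domains}\label{sec:yes}

We now turn to the main theorem.

\begin{theorem}\label{thm:upper}
Let $D\subset\M_n(\RR^d)$ be polyhedral and let $k=\min\{n,\,c(D)+3\}$, so that $k\le\dim D+3$. There is a CPwL function $f:(\RR^d)^k\to\RR^{2\dim D+1}$ whose Janossy pooling is injective and bi-Lipschitz on $D$.
\end{theorem}

We will show that if every pooling has a collision, then there is one pair of infinitesimally small multisets on which all poolings collide. Such a pair lives in an \emph{ordered vector space}, by which we mean a real vector space with a total order preserved by translations and by multiplication with positive scalars.

A \emph{formula} is an expression built from real affine functions using real linear combinations, $\max$ and $\min$. Every formula defines a CPwL function. A formula is \emph{homogeneous} if it is built from linear functions, in which case it can be evaluated in any ordered vector space. Two finite multisets $X,Y$ in such a space are \emph{$k$-equivalent} if they have the same cardinality and $J_\varphi(X)=J_\varphi(Y)$ for every homogeneous formula $\varphi$ in at most $k$ variables. By \eqref{eq:JS}, the sums $S_\varphi$ then agree as well.

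\begin{theorem}[Reconstruction]\label{thm:recon}
Let $X,Y$ be finite multisets in an ordered vector space, each spanning a subspace of dimension at most $t$. If they are $(t+3)$-equivalent, then $X=Y$.
\end{theorem}

For intuition, consider a multiset of positive reals, so that $t=1$. A homogeneous function can test the ratios between its arguments. Only the smallest and largest values attain the extreme ratio, so this pair serves as a ruler against which a third point can be measured. With $t$ scales, a ruler of this kind costs two points per scale. We instead use a ruler of just $t$ points or fewer, which many different tuples can imitate. We then see only a superposition of the readings of all these rulers. Because every ruler preserves order and carries a positive weight, the superposition can be inverted. The details are in the Appendix.

Two lemmas connect this theorem to Theorem~\ref{thm:upper}.

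\begin{lemma}\label{lem:limit}
Let $D$ be polyhedral and $k\le n$, and suppose that no CPwL pooling of arity $k$ is injective on $D$. Then some ordered vector space contains two different $k$-equivalent multisets, each spanning a subspace of dimension at most $c(D)$. Their cardinality is at most the largest multiplicity in $D$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be any finite set of formulas in at most $k$ points of $\RR^d$. The map $(J_\varphi)_{\varphi\in\Lambda}$ is a CPwL pooling of arity $k$. So it agrees on some $\bx^\Lambda,\by^\Lambda\in\tilde D$ that are not permutations of each other.

Choose an ultrafilter on the collection of all $\Lambda$ which contains $\{\Lambda:\varphi\in\Lambda\}$ for every $\varphi$. Let ${}^*\RR$ be the corresponding ultrapower, an ordered field containing $\RR$. The two families define $\bx,\by\in({}^*\RR^d)^n$. An equality or inequality between formulas holds at $(\bx,\by)$ exactly when the set of $\Lambda$ for which it holds belongs to the ultrafilter. Hence
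\begin{equation}\label{eq:allagree}
J_\varphi(\bx)=J_\varphi(\by)\quad\text{for every formula $\varphi$ in at most $k$ points.}
\end{equation}
Since $S_n$ is finite, $\bx$ is not a permutation of $\by$. Since $\tilde D$ is a finite union of polytopes, for one of them, $P$, the point $\bx$ satisfies every real affine equality and weak inequality valid on $P$. As $P$ is compact, $\bx$ is infinitesimally close to a real point of $P$, called its standard part. The same holds for $\by$, possibly with another polytope.

Pick $\ba\in\RR^d$ such that the entries of $\bx$ with standard part $\ba$, and those of $\by$, form different multisets. Let $I,I'\subset[n]$ be their index sets. Choose $\bv\in\RR^d$ such that $\bz\mapsto\bv\cdot\bz$ is injective on the set of all entries of $\bx$ and $\by$. This excludes only finitely many proper subspaces of $\RR^d$. Then
\[
X=\{\bv\cdot(\bx_i-\ba):i\in I\},\qquad Y=\{\bv\cdot(\by_i-\ba):i\in I'\}
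\]
are different multisets in ${}^*\RR$.

Let $\eta>0$ be a real number smaller than the distance from $\ba$ to the standard part of any other entry, and set
\[
\beta(\bz_1,\dots,\bz_q)=\max\big(0,\ \eta-\max_i\|\bz_i-\ba\|_\infty\big).
\]
On tuples of entries, $\beta>\eta/2$ if all standard parts are $\ba$, and $\beta=0$ otherwise. Applying \eqref{eq:allagree} to $\min(\beta,\eta/2)$ with $q=1$ gives $|I|=|I'|$. For a homogeneous formula $\varphi$ in $q\le k$ variables, apply \eqref{eq:allagree} to
\[
\max\Big(-\beta,\ \min\big(\beta,\ \varphi(\bv\cdot(\bz_1-\ba),\dots,\bv\cdot(\bz_q-\ba))\big)\Big).
\]
Since $\varphi$ is infinitesimal on infinitesimal arguments, this gives $J_\varphi(X)=J_\varphi(Y)$. So $X$ and $Y$ are $k$-equivalent.

The number $|I|$ is the multiplicity of $\ba$ in the standard part of $\bx$, which lies in $P$. For the same reason, the polytope $\{(\bv\cdot(\bp_i-\ba))_{i\in I}:\bp\in P\}$ contains the origin and has dimension at most $c(D)$. On this polytope, all coordinates are therefore fixed real linear combinations of at most $c(D)$ of them. These relations hold at $\bx$ too, so $\dim\operatorname{span}X\le c(D)$. The same argument applies to $Y$.
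\end{proof}

The second lemma combines two known arguments: generic projection \cite{balan,dymgortler}, and the comparison of CPwL functions with the same zeros \cite{fswgnn}.

\begin{lemma}\label{lem:bilip}
If a CPwL pooling is injective on a polyhedral domain $D$, then some CPwL pooling of the same arity, with $2\dim D+1$ outputs, is bi-Lipschitz on $D$.
\end{lemma}

\begin{proof}
Subdivide $\tilde D$ into polytopes on which the given pooling $F=J_f$ is affine. The differences $F(\bx)-F(\by)$ then lie in finitely many linear subspaces of dimension at most $2\dim D+1$. A generic linear map $A$ into $\RR^{2\dim D+1}$ is injective on each of them, so $AF=J_{Af}$ is injective on $D$.

Next subdivide $\tilde D\times\tilde D$ into finitely many polytopes on which both $\|AF(\bx)-AF(\by)\|_\infty$ and $d_W$ are affine. These two functions vanish at the same vertices, so on the finite set of vertices each is bounded by a constant multiple of the other. The bounds extend to convex combinations.
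\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:bilip} it is enough to find an injective pooling. If there is none, Lemma~\ref{lem:limit} gives $k$-equivalent multisets $X\ne Y$. When $k=c(D)+3$, this contradicts Theorem~\ref{thm:recon}.

When $k=n$, their common cardinality $q$ is at most $k$. The $j$-th smallest of $q$ variables is a homogeneous formula $\varphi_j$, namely the minimum over $j$-element subsets of their maximum. The sum $J_{\varphi_j}(X)$ is $q!$ times the $j$-th smallest element of $X$. Hence $X=Y$, again a contradiction.
\end{proof}

\subsection{Bounded multiplicities}

The conjecture in \cite[Section 5]{rd} follows from the two lemmas alone.

\begin{theorem}\label{thm:mult}
Let $k\le n$ and let $D\subset\M_n(\RR^d)$ be compact, with all multiplicities at most $k$. Then some CPwL pooling of arity $k$, with at most $2nd+1$ outputs, is injective and bi-Lipschitz on $D$.
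\end{theorem}

\begin{proof}
By compactness, there are a cube containing all elements of all members of $D$, and a number $R>0$ such that any $k+1$ elements of a member have $\ell_\infty$-diameter at least $R$. (The second condition is empty if $k=n$.) The multisets satisfying these two conditions form a polyhedral domain $D'\supset D$ with multiplicities at most $k$.

If no pooling of arity $k$ were injective on $D'$, Lemma~\ref{lem:limit} would give different $k$-equivalent multisets of cardinality at most $k$. The last paragraph of the previous proof excludes this. Now apply Lemma~\ref{lem:bilip}.
\end{proof}

This threshold is exact. Suppose that $D$ contains a neighborhood of a multiset with $k+1$ equal points. Freezing the other points turns $F$ into a pooling of arity $k$ on $k+1$ points in a small cube, which is not injective by \cite[Theorem 3.1]{rd}.

\section{Conclusion, limitations and future work}\label{sec:future}

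On polyhedral domains of dimension $t$, the worst-case arity of injective CPwL Janossy pooling is between $t+1$ and $t+3$. So repeated points do not by themselves force a high arity: the colliding points must also be able to move in many independent ways. Proposition~\ref{prop:curve} shows that this principle is special to piecewise linear data models.

We have not determined which of the three values $\kappa(t)$ takes. In addition, our positive results are existence statements. They give no bound on the number of linear regions of $f$ or on the distortion, and it would be useful to bound both in terms of a decoder generating $D$. Finally, a sum of $n^{t+3}$ terms is affordable only for small $t$, so sort-based embeddings \cite{balan} remain the cheaper route to bi-Lipschitzness in general.

\appendix
\section{Technical Appendix: Proof of Theorem~\ref{thm:recon}}

Suppose that $X\ne Y$ satisfy the assumptions of the theorem. We first reduce to the case where they differ only at the smallest scale. We then show that their clusters at this scale are translates of each other, and finally that the translations are zero. Throughout, tuples from a multiset are counted as in $S_\varphi$, so indices may repeat.

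\subsection{Reduction to the smallest scale}

Every finite dimensional ordered vector space is isomorphic to some $\RR^N$ with the lexicographic order \cite{hw}. Apply this to the span of $X\cup Y$, and let $\pi_j$ be the projection onto the first $j$ coordinates. It is linear and weakly increasing, so it commutes with homogeneous formulas. Hence $\pi_jX$ and $\pi_jY$ also satisfy the assumptions of the theorem.

We have $\pi_0X=\pi_0Y$ because $|X|=|Y|$. Replace $X,Y$ by the first pair of projections that differ. Now $X,Y\subset U\times\RR$, ordered lexicographically, and they have the same projection to $U$. Shrink $U$ to the span of this projection, and identify it with the lexicographic $\RR^r$, where $r\le t$. From now on $\pi_j$ refers to these coordinates.

We call $b$ the \emph{base} and $h$ the \emph{height} of a point $(b,h)\in U\times\RR$. Let $B$ be the common set of bases of $X$ and $Y$. The \emph{fibers} $H_b$ and $H'_b$ are the multisets of heights above $b$ in $X$ and in $Y$. They have the same cardinality $\mu(b)$, and are empty for $b\notin B$. For a tuple $y$ of bases we write $\mu(y)=\prod_i\mu(y_i)$.

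The \emph{level} of a vector is the index of its first nonzero coordinate, with $0$ having level $\infty$. Write $u\ll v$ if $v>0$ and the level of $u$ is greater than that of $v$. For any finite collection of pairs $(u,v)$, all sufficiently large real $C$ satisfy
\begin{equation}\label{eq:largeC}
C|u|<v\iff u\ll v .
\end{equation}

\subsection{Frames}

Fix $0\le j\le r$. Choose $e=(e_1,\dots,e_j)\in B^j$ such that $\pi_je_1,\dots,\pi_je_j$ is a basis of $\RR^j$. Let $L_1,\dots,L_j$ be the real linear forms in $j$ variables for which $\pi_jL_i(e)$ is the $i$-th standard basis vector. For a $j$-tuple $y$ in $U$ or in $U\times\RR$, define
\[
g_y(a)=\sum_{i=1}^j a_iL_i(y),\qquad a\in\RR^j .
\]
The coefficient matrix of the $L_i$ is inverse to the coordinate matrix of the $\pi_je_i$, so
\begin{equation}\label{eq:anchor}
g_y(\pi_je_i)=y_i .
\end{equation}

Call $y$ a \emph{frame} if $0<L_j(y)\ll\dots\ll L_1(y)$. In a frame, $L_i(y)$ has level at least $i$. A frame $y\in B^j$ is \emph{proper} if $L_i(y)$ has level exactly $i$ for all $i$, which is the case as soon as $L_j(y)$ has level $j$. For a proper frame, $\pi_jg_y$ is triangular with positive diagonal, and so it is an increasing bijection of $\RR^j$. The frame $e$ is proper. When $j=r$, every frame in $B^r$ is proper. When $j=0$, the empty tuple counts as a proper frame.

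The next lemma lets us restrict a sum to points with prescribed coordinates relative to a frame.

\begin{lemma}\label{lem:gate}
Suppose that $j+4\le t+3$, and fix \emph{addresses} $a^1,\dots,a^4\in\RR^j$. Let $\varphi(y,x)$ be a homogeneous formula in $y_1,\dots,y_j,x_1,\dots,x_4$ which is nonnegative on tuples from $X$ and from $Y$. Call $(y,x)$ \emph{admissible} if $y$ is a frame and
\[
\varphi(y,x)\ll L_j(y),\qquad x_i-g_y(a^i)\ll L_j(y)\quad(i=1,\dots,4).
\]
For $j=0$, call every tuple admissible. Then the sum of $\varphi$ over those tuples from $X$ whose tuple of bases is admissible equals the corresponding sum for $Y$.
\end{lemma}

\begin{proof}
The case $j=0$ is the assumed equivalence. For $j\ge1$, consider the homogeneous formulas
\begin{align*}
\rho&=\max\big(\varphi,\ |x_1-g_y(a^1)|,\dots,|x_4-g_y(a^4)|\big),\\
\psi&=\min\big(L_1-CL_2,\ \dots,\ L_{j-1}-CL_j,\ L_j-C\rho\big).
\end{align*}
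On admissible tuples $\psi\ge\varphi$. For large $C$, \eqref{eq:largeC} shows that every tuple from $X$ or $Y$ with $\psi>0$ is admissible. So $\max(0,\min(\varphi,\psi))$ equals $\varphi$ on the admissible tuples and $0$ on the others. By equivalence, the sums of $\varphi$ over admissible tuples agree for $X$ and $Y$.

It remains to pass to bases. If the tuple of bases is admissible, so is the tuple itself. Conversely, if a tuple is admissible and $\varphi>0$ on it, then $L_j(y)$ has level at most $r$, and so its tuple of bases is admissible. The two restrictions thus give the same sum.
\end{proof}

The sums we obtain will involve all frames at once. They are inverted by the usual leading term argument.

\begin{lemma}\label{lem:positive}
Let $\Delta$ be a finitely supported real function on a totally ordered set $\Omega$. Let $g_1,\dots,g_M$ be increasing bijections of $\Omega$, and let $\lambda_1,\dots,\lambda_M\ge0$ be not all zero. If $\sum_i\lambda_i\Delta(g_i(a))=0$ for all $a\in\Omega$, then $\Delta=0$.
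\end{lemma}

\begin{proof}
Discard the indices with $\lambda_i=0$. If $\Delta\neq0$, let $b$ be the largest point of its support and put $a=\max_ig_i^{-1}(b)$. Then $g_i(a)\ge b$ for all $i$, with equality at least once. The sum is therefore a positive multiple of $\Delta(b)\ne0$.
\end{proof}

The lemma also applies to functions of two variables, by ordering $\Omega^2$ lexicographically and letting each $g_i$ act on both coordinates.

\subsection{The fibers agree up to translation}

\begin{proposition}\label{prop:fibers}
There is a function $\delta:B\to\RR$ such that $H'_b=H_b+\delta(b)$ for all $b\in B$.
\end{proposition}

\begin{proof}
Call a fiber \emph{nontrivial} if it has at least two distinct values. If neither multiset has a nontrivial fiber, there is nothing to prove. Otherwise the span of $X$ or of $Y$ is all of $U\times\RR$. Then $r\le t-1$, and Lemma~\ref{lem:gate} is available with $j=r$. Its address conditions now say that the base of $x_i$ is exactly $g_y(a^i)$, where $y$ is the frame of bases.

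We will use functions $\Phi(\ell_1,\dots,\ell_q)$, where the linear forms $\ell_i$ have zero base whenever the address conditions hold. Only finitely many real vectors then occur as arguments of $\Phi$, and the condition $\varphi\ll L_r$ is automatic. We may take $\Phi$ to be \emph{any} nonnegative function on $\RR^q$ that is positively homogeneous of degree one, since on finitely many rays it agrees with a nonnegative homogeneous formula. Indeed, for a unit vector $\bv$ and large $C$, the formula
\[
\max\big(0,\ \bv\cdot\bz-C\|\bz-(\bv\cdot\bz)\bv\|_\infty\big)
\]
is positive on the ray through $\bv$ and zero on any given finite set of other rays.

Let $w_b$ be the multiplicity function of $H_b$. For $s\in\RR$ and $z\in[0,1]$, put
\begin{align*}
G_b(s)&=\sum_{h<h'}w_b(h)w_b(h')\,(h'-h)^s,\\
T_b(z,s)&=\sum_{h<h'}w_b(h)w_b(h')\,w_b\big(h+z(h'-h)\big)\,(h'-h)^s .
\end{align*}
Define $G'_b$ and $T'_b$ in the same way from $H'_b$. Note that $G_b(s)>0$ if $H_b$ is nontrivial, and $G_b(s)=0$ otherwise.

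\textbf{Two pairs.} Take addresses $(a,a,a',a')$. Let $\Phi=(x_2-x_1)^{1-s}(x_4-x_3)^s$ when both differences are positive, and $\Phi=0$ otherwise. For $X$, the sum in Lemma~\ref{lem:gate} is
\[
\sum_{\text{frames }y\in B^r}\mu(y)\,G_{g_y(a)}(1-s)\,G_{g_y(a')}(s).
\]
Subtracting the sum for $Y$ and applying Lemma~\ref{lem:positive} on $U^2$, we obtain
\begin{equation}\label{eq:pairs}
G_b(1-s)G_{b'}(s)=G'_b(1-s)G'_{b'}(s)\qquad\text{for all }b,b'\in U .
\end{equation}
Taking $b'=b$ shows that $H_b$ is nontrivial exactly when $H'_b$ is. Fixing one $b'$ with a nontrivial fiber gives a function $\alpha(s)>0$ such that
\begin{equation}\label{eq:alpha}
G'_b(1-s)=\alpha(s)\,G_b(1-s)\qquad\text{for all }b\in U .
\end{equation}

\textbf{A pair and a triple.} Suppose first that some nonzero base has a nontrivial fiber, and choose it as $e_1$. Take addresses $(e_1,a,a,a)$. By \eqref{eq:anchor}, the point $x_1$ then lies in the same fiber as the first point of the frame. Let $\Phi=(x_1-y_1)^{1-s}(x_3-x_2)^s$ when both differences are positive and $x_4-x_2=z(x_3-x_2)$, and $\Phi=0$ otherwise. Lemma~\ref{lem:gate} and \eqref{eq:alpha} give
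\[
\sum_{\text{frames }y\in B^r}\mu(y_2)\cdots\mu(y_r)\,G_{y_1}(1-s)\,\Big(T_{g_y(a)}(z,s)-\alpha(s)T'_{g_y(a)}(z,s)\Big)=0
\]
for all $a\in U$. The weights are nonnegative, and the weight of $y=e$ is positive. By Lemma~\ref{lem:positive}, $T_b(z,s)=\alpha(s)T'_b(z,s)$ for every $b$.

In the remaining case, the only nontrivial fiber is above $0$. Take all four addresses equal to $0$, and in the last $\Phi$ replace $x_1-y_1$ by $|x_1|$. The sum for $X$ becomes
\[
\Big(\sum_{\text{frames }y\in B^r}\mu(y)\Big)\Big(\sum_{h\ne0}w_0(h)|h|^{1-s}\Big)\,T_0(z,s),
\]
and similarly for $Y$. The first two factors are positive and do not depend on $z$.

In both cases, every $b$ with a nontrivial fiber satisfies
\begin{equation}\label{eq:ratio}
\frac{T_b(z,s)}{T_b(0,s)}=\frac{T'_b(z,s)}{T'_b(0,s)}\qquad\text{for all }z\in[0,1],\ s\in\RR .
\end{equation}

\textbf{Reading off the fiber.} Let $h_-<h_+$ be the extreme values of $H_b$. As $s\to\infty$, the left side of \eqref{eq:ratio} tends to $w_b(h_-+z(h_+-h_-))/w_b(h_-)$, and the right side has the analogous limit. So after both fibers are rescaled to have extremes $0$ and $1$, their multiplicity functions are proportional. They are then equal, because $|H_b|=|H'_b|$. Thus $H'_b=\lambda H_b+\delta(b)$ for some $\lambda>0$ and $\delta(b)\in\RR$. This gives $G'_b(s)=\lambda^sG_b(s)$, and \eqref{eq:pairs} with $b'=b$ forces $\lambda=1$. For trivial fibers the claim is immediate.
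\end{proof}

\subsection{The translations vanish}

We now know that $(b,h)\mapsto(b,h+\delta(b))$ maps $X$ onto $Y$. We refer to this map as the \emph{shift}.

\begin{proposition}\label{prop:shift}
Let $0\le j<r$. If $\delta(b)$ depends only on $\pi_{j+1}b$, then it depends only on $\pi_jb$.
\end{proposition}

\begin{proof}
For $u\in\RR^j$ and $p\in\RR$, let $\nu(u,p)$ be the multiplicity of $(u,p)$ in $\pi_{j+1}X$. Let $\delta(u,p)$ be the common value of $\delta$ above $(u,p)$, or $0$ if $\nu(u,p)=0$. We must show that
\[
E_u(p,p')=\nu(u,p)\,\nu(u,p')\,\big(\delta(u,p')-\delta(u,p)\big)
\]
vanishes identically.

Fix reals $z<z'$. For a quadruple $x$, put
\[
\rho=|x_3-x_1-z(x_2-x_1)|+|x_4-x_1-z'(x_2-x_1)|,
\]
and say that $x$ has \emph{shape $(z,z')$} if $\rho\ll x_2-x_1$. By \eqref{eq:largeC}, for large $C$ the formula
\[
\varphi(x)=\max\Big(0,\ \min\big(x_4-x_3,\ (z'-z+1)(x_2-x_1)-C\rho\big)\Big)
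\]
equals $x_4-x_3$ on the quadruples from $X$ or $Y$ of this shape, and $0$ on the other quadruples. Note that $\varphi$ depends only on the differences of the $x_i$.

Since $j+4\le r+3\le t+3$, we can apply Lemma~\ref{lem:gate} to $\varphi$, with all four addresses equal to some $a\in\RR^j$. The shift does not change bases, so it matches the terms of the sum for $X$ with those of the sum for $Y$. We compute how each term changes.

If the four points $x_i$ have the same image under $\pi_{j+1}$, then they are shifted by the same amount, and $\varphi$ does not change.

Otherwise some difference of the $x_i$ has level at most $j+1$. For $j\ge1$, admissibility makes all these differences $\ll L_j(y)$, so $L_j(y)$ has level $j$. Hence, for such quadruples, admissibility means precisely that the frame of bases $y$ is proper and
\[
\pi_{j+1}x_i=(\pi_jg_y(a),\,p_i),\qquad i=1,\dots,4,
\]
for some reals $p_i$. This description is also valid for $j=0$. Since the $p_i$ are not all equal, the quadruple has shape $(z,z')$ exactly when
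\[
p_1<p_2,\qquad p_3=p_1+z(p_2-p_1),\qquad p_4=p_1+z'(p_2-p_1).
\]
These conditions are not affected by the shift. When they hold, the height of $\varphi=x_4-x_3$ changes by $\delta(u,p_4)-\delta(u,p_3)$, where $u=\pi_jg_y(a)$.

The total change is zero. In terms of
\[
\Delta_{z,z'}(u)=\sum_{p_1<p_2}\nu(u,p_1)\nu(u,p_2)\,E_u\big(p_1+z(p_2-p_1),\ p_1+z'(p_2-p_1)\big),
\]
this says that
\[
\sum_{\text{proper frames }y\in B^j}\mu(y)\,\Delta_{z,z'}\big(\pi_jg_y(a)\big)=0\qquad\text{for all }a\in\RR^j .
\]
By Lemma~\ref{lem:positive}, $\Delta_{z,z'}=0$ whenever $z<z'$. Since $E_u$ is antisymmetric, the same holds for all $z,z'\in\RR$.

Now fix $u$. If $\nu(u,\cdot)$ is supported on at most one point, then $E_u=0$. Otherwise, view $\Delta_{z,z'}(u)=0$ as an identity in $(z,z')\in\RR^2$. It has the form required by Lemma~\ref{lem:positive}, with the increasing bijections $z\mapsto p_1+z(p_2-p_1)$ and the weights $\nu(u,p_1)\nu(u,p_2)$. So $E_u=0$ in this case too.
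\end{proof}

The assumption of Proposition~\ref{prop:shift} holds trivially for $j=r-1$. Applying it for $j=r-1,\dots,0$ shows that $\delta$ is constant. (If $r=0$, there is only one base.) Finally, the formula $\varphi(x)=x$ shows that $X$ and $Y$ have the same sum, so this constant is zero. Hence $X=Y$, a contradiction, and Theorem~\ref{thm:recon} is proved. \qed

\end{document}
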